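# Second-Order Error Bounds for Quantized Gromov-Wasserstein

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantized Gromov-Wasserstein (qGW) algorithm of Chowdhury, Miller and Needham matches two metric measure spaces by cutting each into $m$ blocks, matching the block representatives, and lifting the result. Its known error bound is linear in the size of the blocks, which gives $m^{-1/d}$ in dimension $d$. We show that the same algorithm, run on suitable partitions, returns a coupling whose loss is within $O(m^{-2/d})$ of the optimum. This holds for arbitrary finite measures on normed spaces and on compact parts of Riemannian manifolds, and each space is partitioned without reference to the other. The representatives can be chosen among the data whenever no point is too heavy, in particular for $N\ge m^3$ equally weighted points. The rate is optimal in every dimension, even when the second space has two points. If dimension is measured only by covering numbers, we show that $m^{-1/d}$ is optimal up to logarithms.

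## 1 Introduction

Point clouds, meshes and networks can all be described by pairwise distances and weights, that is, as *metric measure (mm) spaces*. The Gromov-Wasserstein (GW) distance [15] compares two such spaces through the probabilistic matching that distorts distances least. In applications the matching is often more useful than the distance, because it transfers labels from one dataset to the other.

Finding this matching is a nonconvex quadratic problem, so large instances are first coarsened [4, 7, 21]. The qGW algorithm of Chowdhury, Miller and Needham [7] solves one GW problem between $m$ representatives of each space and extends the solution by one-dimensional transport inside the blocks. Their main estimate [7, Theorem 6] bounds the error by the radii and diameters of the blocks. They ask whether other intrinsic properties lead to tighter bounds, and how the error depends on dimension. We determine the worst-case order of the error. Our main contributions are:

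1. for arbitrary mm-spaces, we remove the diameter term from the bound of [7] (Proposition 1), and we bound the excess loss by a new quantity, the *interpolation defect*, plus a term quadratic in the block radii (Theorem 2);
2. for subsets of $d$-dimensional normed spaces and manifolds, we construct partitions on which qGW has excess loss $O(m^{-2/d})$, with no regularity assumption on the measures or the optimal matching (Theorem 6, the main result);
3. we show that for well-spread Euclidean data, every partition into blocks of diameter at most $\epsilon$, represented by their centroids, has excess loss $O(\epsilon^2)$ (Proposition 7);
4. we prove that $m^{-2/d}$ is optimal (Theorem 8), and that a bound on covering numbers alone does not suffice for it (Theorem 9).

## 2 Quantized Gromov-Wasserstein: Setting and Computation

### 2.1 Distances Between Partitioned Spaces

**Gromov-Wasserstein Distance.** An mm-space $(X,d_X,\mu_X)$ will be a finite metric space with a fully supported probability measure. The *loss* of a coupling $\mu$ of $\mu_X$ and $\mu_Y$, and the GW distance, are
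$$
\mathrm{GW}(\mu)=\iint\big(d_X(x,x')-d_Y(y,y')\big)^2\,d\mu(x,y)\,d\mu(x',y'),\qquad d_{\rm GW}(X,Y)=\min_\mu \mathrm{GW}(\mu)^{1/2}.
$$
The *excess loss* of $\mu$ is $\mathrm{GW}(\mu)-d_{\rm GW}(X,Y)^2$.

**Pointed Partitions.** Regard $X$ as a subset of a metric space $(M,\rho)$, possibly $M=X$. An *$m$-pointed partition* $\mathcal P_X$ consists of nonempty blocks $U^1,\dots,U^m$ partitioning $X$, together with representatives $x^1,\dots,x^m\in M$. We call it *internal* if $x^p\in U^p$ for all $p$. Internal partitions are those of [7]; the wider definition also admits centroids.

Write $w_p=\mu_X(U^p)$, and let $\mu_{U^p}$ be the normalized restriction of $\mu_X$ to $U^p$. The *quantized representation* $X^m$ is the set of labels $p$, with weights $w_p$ and pseudometric $d_X^m(p,p')=\rho(x^p,x^{p'})$. The *quantized eccentricity* [7] is
$$
q_X=\Big(\sum_p\int_{U^p}\rho(x,x^p)^2\,d\mu_X(x)\Big)^{1/2}.
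$$
For $Y$ we use blocks $V^r$ and representatives $y^r$. The two partitions may have different numbers of blocks.

A *lift* of a coupling $\mu_m$ of $X^m$ and $Y^m$ is a measure
$$
\mu=\sum_{p,r}\mu_m(p,r)\,\mu_{pr},
$$
where each $\mu_{pr}$ couples $\mu_{U^p}$ and $\mu_{V^r}$. Every lift couples $\mu_X$ and $\mu_Y$. The quantization couplings of [7] are lifts.

### 2.2 The Quantized Gromov-Wasserstein Algorithm

Given two pointed partitions, the algorithm of [7] has three steps.

1. **Global Alignment:** find an optimal coupling $\mu_m$ of $X^m$ and $Y^m$.
2. **Local Alignment:** let $\mu_{pr}$ match $U^p$ to $V^r$ monotonically in the distances to $x^p$ and $y^r$.
3. **Create Coupling:** return the resulting lift $\mu$.

Put $\delta=\mathrm{GW}(\mu)^{1/2}$, with ties broken arbitrarily. For internal partitions whose blocks have diameter at most $\epsilon$, Theorem 6 of [7] states that
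$$
0\le\delta-d_{\rm GW}(X,Y)\le 2(q_X+q_Y)+8\epsilon. \tag{1}
$$
For a fine grid in a $d$-dimensional cube, the right side is at least of order $m^{-1/d}$, whatever the partition.

### 2.3 Related Work

The bound (1) compares each space with its quantization, following Mémoli, Sidiropoulos and Singhal [16], and then applies the triangle inequality. Beier and Eckstein [3] proved that an absolutely continuous measure on a bounded subset of $\mathbb R^d$ is at GW distance of order $m^{-1/d}$ from the nearest $m$-point space. That route therefore cannot give a better exponent.

Faster rates are known for estimating the *value* $d_{\rm GW}^2$ from $m$ independent samples. This line of work began with Zhang, Goldfeld, Mroueh and Sriperumbudur [22], for squared Euclidean distances. The result closest to ours is due to Leung, Okada and Wong [13]. On Euclidean spaces and Riemannian manifolds they obtain expected error $O(m^{-2/\max(d,4)})$, with an extra logarithm when $d=4$, where $d$ is the smaller of the two dimensions. Their theorem does not supply a coupling of the original spaces. Ours bounds the loss of such a coupling, and one partition of $X$ serves for every $Y$. For two spaces of the same dimension $d\le4$, it also gives a smaller error for the value than sampling does; for surfaces the rate is $m^{-1}$ in place of $m^{-1/2}$. Our rate involves the larger dimension, and Theorem 8 shows that this is unavoidable for qGW matchings.

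Several of our tools are borrowed. Second-order accuracy of centroid quantizers on a fixed test function is well known; see [12], and [6] for a related integrated estimate on convex functions. Mean-preserving random rounding is the idea behind dual quantization [17]. We obtain such a rounding from the quantitative form of Strassen's theorem [20] due to Gozlan, Roberto, Samson and Tetali [9]. The rate $m^{-2/d}$ for integrating convex functions against Lebesgue measure appears in [10]. For general measures we reduce the support by partial coloring, as in Matoušek's work on zonoids [14], using the link between entropy and small ball probabilities of Kuelbs and Li [11].

## 3 Theoretical Error Bounds

All proofs are given in Appendix A.

**Interpolation Defect.** We begin with an elementary sharpening of (1).

**Proposition 1.** *For all pointed partitions, $\delta-d_{\rm GW}(X,Y)\le4(q_X+q_Y)$. The constant $4$ cannot be lowered, even for internal partitions.*

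This implies (1), since there $q_X,q_Y\le\epsilon$. To go beyond first order, we reconstruct $d_X$ from $d_X^m$ by interpolation. Call a Markov kernel $K(x,p)$ *admissible* if $\sum_x\mu_X(x)K(x,p)=w_p$ for all $p$. Such a kernel may send a point to blocks other than its own. Define
$$
d_X^K(x,x')=\sum_{p,p'}K(x,p)K(x',p')\,d_X^m(p,p'),\qquad \bar d_X(p,p')=\iint d_X\,d\mu_{U^p}\,d\mu_{U^{p'}},
$$
$$
\alpha_X=\min_{K\text{ admissible}}\|d_X-d_X^K\|_{L^1(\mu_X\otimes\mu_X)},\qquad \beta_X=\|\bar d_X-d_X^m\|_{L^1(w\otimes w)}.
$$
The *interpolation defect* of $\mathcal P_X$ is $\kappa_X=\alpha_X+\beta_X$. The triangle inequality gives $\kappa_X\le4q_X$. However, both $d_X^K$ and $\bar d_X$ are averages, so their first-order errors can cancel.

**Theorem 2.** *Let $X$ and $Y$ be mm-spaces with pointed partitions, and let $D$ bound all distances among the points and representatives of each space. Suppose that $\mathrm{GW}(\mu_m)\le d_{\rm GW}(X^m,Y^m)^2+\eta$. Then every lift $\mu$ of $\mu_m$ satisfies*
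$$
\mathrm{GW}(\mu)-d_{\rm GW}(X,Y)^2\le 2D(\kappa_X+\kappa_Y)+4q_Xq_Y+\eta .
$$
*Moreover,*
$$
\big|d_{\rm GW}(X,Y)^2-d_{\rm GW}(X^m,Y^m)^2\big|\le4D(\kappa_X+\kappa_Y)+2(q_X^2+q_Y^2).
$$

The kernel $K$ is used only in the analysis. The parameter $\eta$ allows an inexact global alignment.

**Spaces with an Atlas.** Let $B$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $\mathcal F$ be the set of convex $1$-Lipschitz functions on $B$. A *$(d,k,L)$-atlas* of $(M,\rho)$ is a family of maps $\phi_1,\dots,\phi_k:B\to M$ whose images cover $M$, such that for every $j$ and every $z\in M$,
$$
\rho(\phi_j(\cdot),z)=L(f-g)\qquad\text{for some }f,g\in\mathcal F .
$$
Taking $z$ in the image of $\phi_j$ shows that $\phi_j$ is $2L$-Lipschitz. In particular, $M$ is bounded.

**Proposition 3.** *In each of the following spaces, every compact set lies in a subspace that has a $(d,k,L)$-atlas for some $k$ and $L$:*

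*(a) a $d$-dimensional normed space, where one can take $k=1$ and $L=\sqrt d\,R$ for a set of diameter $R$;*

*(b) a $d$-dimensional $C^2$ submanifold of a normed space, with the distance given by the norm;*

*(c) a complete connected smooth Riemannian $d$-manifold, with its geodesic distance.*

For a pointed partition of a finitely supported probability measure $\mu$ on $B$, with representatives $u^p\in B$, define the *Jensen defect*
$$
J=\sup_{f\in\mathcal F}\ \sum_pw_p\Big|\int f\,d\mu_{U^p}-f(u^p)\Big|.
$$
Given $X\subset M$, split it into disjoint pieces $X_j\subset\phi_j(B)$, discard the empty ones, and choose one preimage in $B$ for each point. Each piece then gives a probability measure on $B$. Pointed partitions of these measures, with defects $J_j$, induce a pointed partition of $X$ with representatives $\phi_j(u^p)$.

**Lemma 4.** *With $J=\sum_j\mu_X(X_j)J_j$, the induced partition satisfies $\kappa_X\le16LJ$ and $q_X^2\le8(d+1)L^2J$.*

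It remains to find one partition that is accurate for all convex functions at once. Below, $C_d$ and $c_d$ denote positive constants depending only on $d$, and $\|\mu\|_\infty$ is the largest mass of an atom.

**Lemma 5.** *Let $\mu$ be a probability measure on $N$ points of $B$, and let $1\le m\le N$.*

*(a) There is a partition into $m$ blocks, represented by their centroids, with $J\le C_dm^{-2/d}$.*

*(b) There is an internal $m$-pointed partition with $J\le C_d\big(m^{-2/d}+m\|\mu\|_\infty\big)$.*

**Error Bound for the qGW Algorithm.** The main result follows from these lemmas and Theorem 2.

**Theorem 6.** *Let $M$ have a $(d,k,L)$-atlas and let $m\ge k$. Every mm-space $X\subset M$ has a pointed partition with $\min(m,|X|)$ blocks such that*
$$
\kappa_X\le C_dL\,(k/m)^{2/d},\qquad q_X\le C_dL\,(k/m)^{1/d}. \tag{2}
$$
*If $\|\mu_X\|_\infty\le m^{-1-2/d}$, the partition can be taken internal.*

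*Let $M'$ have a $(d',k',L')$-atlas with $k'\le m$, and let $Y\subset M'$ be partitioned in the same way. Then the qGW algorithm satisfies*
$$
0\le\delta^2-d_{\rm GW}(X,Y)^2\le C\big(m^{-2/d}+m^{-2/d'}\big), \tag{3}
$$
*where $C$ depends only on $M$, $M'$ and their atlases. The same upper bound holds for $|d_{\rm GW}(X,Y)^2-d_{\rm GW}(X^m,Y^m)^2|$.*

*If instead $Y$ is an arbitrary mm-space, internally partitioned into singletons, both bounds hold without the term $m^{-2/d'}$. In that case $C$ depends only on $M$, its atlas and $\operatorname{diam}Y$.*

For $N$ equally weighted points, the condition for internal representatives holds in every dimension once $m\le N^{1/3}$. This is the regime singled out in [7] for nearly linear running time.

When $d=d'$, dividing (3) by $\delta+d_{\rm GW}(X,Y)$, or taking square roots, gives
$$
\delta-d_{\rm GW}(X,Y)\le C'\min\Big\{m^{-1/d},\ \frac{m^{-2/d}}{d_{\rm GW}(X,Y)}\Big\}.
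$$
The order is thus never worse than the $m^{-1/d}$ given by (1), and it is the square of that order for spaces a fixed distance apart. Excess loss $\varepsilon$ requires $O(\varepsilon^{-d/2})$ blocks, where (1) asks for $O(\varepsilon^{-d})$.

For well-spread data, no special construction is needed.

**Proposition 7.** *Let $X\subset B$ carry the Euclidean metric and let $0<\epsilon\le1$. Suppose that every closed ball of radius $\epsilon$ in $\mathbb R^d$ has $\mu_X$-mass at most $\Lambda\epsilon^d$. Then every partition into blocks of diameter at most $\epsilon$, represented by their centroids, has $\kappa_X\le C_d\Lambda\epsilon^2$. For two such partitioned spaces,*
$$
\delta^2-d_{\rm GW}(X,Y)^2\le C_d(1+\Lambda)\epsilon^2 .
$$

**Computational Complexity.** The proof of Lemma 5(a) is constructive. Given chart coordinates, first move the points in each cell of a grid of mesh $m^{-2/d}$ to one of them. This takes one pass through the data and leaves $O(m^2)$ atoms. Pulling a pointed partition back to the original points increases its Jensen defect by only $O(m^{-2/d})$. The rest of the construction consists of $O(\log m)$ randomized partial coloring steps, one second-order cone program and one linear program. All are convex problems of size polynomial in $m$ and independent of $N$.

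## 4 Lower Bounds

For $0<t<1$, let $Y_t$ consist of two points at distance $1$ with masses $t$ and $1-t$, partitioned into singletons. The bounds below hold for *every* lift. They therefore do not depend on the representatives, or on how the global and local alignments are computed.

**Euclidean Point Clouds.**

**Theorem 8.** *For all $d,m\ge1$ and all sufficiently large $N$, there is a set $X\subset B$ of $N$ equally weighted points, with the Euclidean metric, that has the following property. For every partition of $X$ into at most $m$ blocks, there is a $t$ such that every lift $\mu$ satisfies*
$$
\mathrm{GW}(\mu)-d_{\rm GW}(X,Y_t)^2\ge c_d\,m^{-2/d}.
$$

The space $Y_t$ embeds in every Euclidean space. So for all $d$ and $d'$, the order $m^{-2/\max(d,d')}$ in (3) is optimal among rules that partition each space separately and keep spaces of at most $m$ points as singletons.

**General Metric Spaces.** Suppose that $X$ can be covered by at most $s^{-d}$ closed balls of radius $s$, for all $0<s\le1$. A Voronoi partition then has $q_X\le m^{-1/d}$, and Proposition 1 gives a first-order bound. Without further structure, this is essentially the best possible.

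**Theorem 9.** *For all $d\ge1$ and $m\ge2$, there is an mm-space $X$ of diameter at most $1$ that satisfies this covering condition and has the following property. For every partition of $X$ into at most $m$ blocks, there is a $t$ such that every lift $\mu$ satisfies*
$$
\mathrm{GW}(\mu)-d_{\rm GW}(X,Y_t)^2\ge c_d\,\frac{m^{-1/d}}{(\log m)^6}.
$$

The diameters in both theorems are at most $2$. Hence the same lower bounds hold, up to constants, for $\delta-d_{\rm GW}(X,Y_t)$.

## 5 Discussion

The accuracy of qGW depends on how well distances can be interpolated from the representatives, and this can be much better than the size of the blocks suggests. Covering numbers alone give the exponent $1/d$. When distance functions are differences of convex functions in $d$-dimensional charts, the exponent is exactly $2/d$.

Several issues remain. The global alignment is still nonconvex, and its error enters Theorem 2 through $\eta$. The constants from partial coloring are large, so Proposition 7 is the more practical statement for well-spread data. We also do not know whether the condition on $\|\mu_X\|_\infty$ is needed for (3) to hold with internal representatives.

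## A Proofs

### A.1 Proof of Proposition 1

For $x\in U^p$ and $x'\in U^{p'}$, we have $|d_X(x,x')-d_X^m(p,p')|\le\rho(x,x^p)+\rho(x',x^{p'})$. Let $\hat\pi$ be the image of a coupling $\pi$ under the two label maps. Minkowski's inequality gives
$$
\big|\mathrm{GW}(\pi)^{1/2}-\mathrm{GW}(\hat\pi)^{1/2}\big|\le2(q_X+q_Y).
$$
Apply this to the output of the algorithm, whose image is $\mu_m$, and to an optimal $\pi$, for which $\mathrm{GW}(\mu_m)\le\mathrm{GW}(\hat\pi)$. The bound follows.

For sharpness, let $m\equiv1\pmod4$ be prime. For distinct $p,p'\in\mathbb Z_m$, let $\sigma_{pp'}=\sigma_{p'p}$ be the Legendre symbol of $p-p'$. Let $X$ have points $x^p,y^p$ for $p\in\mathbb Z_m$, with $d_X(x^p,y^p)=1$ and, for $p\ne p'$,
$$
d_X(x^p,x^{p'})=6,\qquad d_X(x^p,y^{p'})=6+\sigma_{pp'},\qquad d_X(y^p,y^{p'})=6+2\sigma_{pp'}.
$$
This is a metric: the long distances lie in $[4,8]$, and in a triangle with a side of length $1$ the other two sides differ by $1$. Give $x^p$ mass $\zeta/m$ and $y^p$ mass $(1-\zeta)/m$. Take blocks $\{x^p,y^p\}$ with representatives $x^p$. Let $Y=\{y^p\}$, with uniform measure and singleton blocks. Then $q_X\le1$ and $q_Y=0$.

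Minimizing the loss between $X^m$ and $Y$ means maximizing $6\iint\mathbf 1_{p\ne p'}\,d_Y\,d\mu_m\,d\mu_m$. This is at most $6\iint d_Y\,d\mu_Y\,d\mu_Y$, with equality for every bijection. So the global step may return $p\mapsto y^{ap}$ with $a$ a nonresidue, which reverses every sign $\sigma_{pp'}$. As $\zeta\to0$, we get $d_{\rm GW}(X,Y)\to0$ and $\delta\to4\sqrt{1-1/m}$. Now let $m\to\infty$. ∎

### A.2 Proof of Theorem 2

Write $\langle f,g\rangle_\pi=\iint f(x,x')g(y,y')\,d\pi\,d\pi$. Then
$$
\mathrm{GW}(\pi)=\|d_X\|_2^2+\|d_Y\|_2^2-2\langle d_X,d_Y\rangle_\pi. \tag{4}
$$
Let $S$ be the maximum of $\langle d_X,d_Y\rangle_\pi$ over couplings, and let $S_m$ be the corresponding maximum for $X^m$ and $Y^m$.

Take $\pi$ attaining $S$, and kernels $K,K'$ attaining $\alpha_X,\alpha_Y$. By admissibility,
$$
\pi'(p,r)=\sum_{x,y}\pi(x,y)K(x,p)K'(y,r)
$$
couples $X^m$ and $Y^m$. The functions $d_X,d_Y,d_X^K,d_Y^{K'}$ take values in $[0,D]$, so
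$$
S_m\ge\langle d_X^m,d_Y^m\rangle_{\pi'}=\langle d_X^K,d_Y^{K'}\rangle_\pi\ge S-D(\alpha_X+\alpha_Y). \tag{5}
$$

Next put $R_X(x,x')=d_X(x,x')-\bar d_X(p,p')$ on $U^p\times U^{p'}$. For independent $x\sim\mu_{U^p}$ and $x'\sim\mu_{U^{p'}}$, the Efron-Stein inequality gives
$$
\operatorname{Var}d_X(x,x')\le\mathbb E\operatorname{Var}(d_X\mid x')+\mathbb E\operatorname{Var}(d_X\mid x)\le\mathbb E\rho(x,x^p)^2+\mathbb E\rho(x',x^{p'})^2 .
$$
Thus $\|R_X\|_2^2\le2q_X^2$, and likewise for $Y$.

Let $\mu$ be a lift of any coupling $\mu_m$. Under $\mu\otimes\mu$, conditionally on the four labels $p,r,p',r'$, the pair $(x,x')$ has law $\mu_{U^p}\otimes\mu_{U^{p'}}$. So $R_X$ has conditional mean zero, and the same is true of $R_Y$. It follows that
$$
\langle d_X,d_Y\rangle_\mu=\langle\bar d_X,\bar d_Y\rangle_{\mu_m}+\langle R_X,R_Y\rangle_\mu\ge\langle d_X^m,d_Y^m\rangle_{\mu_m}-D(\beta_X+\beta_Y)+\langle R_X,R_Y\rangle_\mu. \tag{6}
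$$
The last term is at least $-2q_Xq_Y$ by Cauchy-Schwarz. By hypothesis, $\langle d_X^m,d_Y^m\rangle_{\mu_m}\ge S_m-\eta/2$. Since the excess loss is $2(S-\langle d_X,d_Y\rangle_\mu)$, the first claim follows from (5) and (6).

For the second claim, use (6) with $\mu_m$ optimal and each $\mu_{pr}$ a product measure. Then $R_X$ and $R_Y$ are conditionally independent, so the last term vanishes. Together with (5), this gives $|S-S_m|\le D(\kappa_X+\kappa_Y)$. Also $\|d_X\|_2^2=\|\bar d_X\|_2^2+\|R_X\|_2^2$, whence
$$
\big|\|d_X\|_2^2-\|d_X^m\|_2^2\big|\le2D\beta_X+2q_X^2 .
$$
Substitute these estimates in (4). ∎

### A.3 Proof of Proposition 3

(a) John's theorem gives a linear isomorphism $T$ with $|u|\le\|Tu\|\le\sqrt d\,|u|$. For a point $x_0$ of the set, the image of $\phi(u)=x_0+RTu$ contains the set. Each function $\|\phi(\cdot)-z\|$ is convex and $\sqrt dR$-Lipschitz.

In the other two cases, let $M$ be the union of finitely many closed coordinate balls $\phi_j(B)$ covering the set, each chart being defined on a neighborhood of $B$.

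(b) The function $\|\phi_j(u)-z\|$ is the supremum of $\ell(\phi_j(u)-z)$ over linear functionals $\ell$ of norm one. These functions have uniformly bounded gradients and Hessians. So $\|\phi_j(u)-z\|+C|u|^2$ is convex and Lipschitz, with constants independent of $z$.

(c) We treat near and far points separately, as is also done in [13]. Put $\rho_z=\rho(\cdot,z)$. Minimizing geodesics between points of $M$ stay in a compact set, on which the curvature is bounded and the injectivity radius is bounded below. Hessian comparison and Calabi's support function argument [18] give $s,C>0$ such that, for all $z\in M$:

- $\rho_z$ is smooth with nonnegative Hessian on $\{0<\rho_z<3s\}$;
- at each point of $M$ where $\rho_z\ge s/2$, some smooth function touches $\rho_z$ from above and has unit gradient and Hessian at most $C$ there.

Choose a smooth $\chi$ with $\chi=0$ on $[0,s]$, $0\le\chi'\le1$, and $\chi'=1$ on $[2s,\infty)$. Then $\rho_z=f-g$, where $f=\rho_z-\chi(\rho_z)$ and $g=-\chi(\rho_z)$ are $1$-Lipschitz.

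At every point of $M$, each of $f$ and $g$ is touched from below by a smooth function with gradient of norm at most $1$ and Hessian at least $-C'$ there. For $f$ this follows from the first property, since $f$ has a minimum at $z$ and is constant on $\{\rho_z\ge2s\}$. For $g$ it follows from the second, since $g$ vanishes on $\{\rho_z\le s\}$.

In a chart, the Hessian changes by Christoffel symbols times the gradient, which is a bounded amount. A continuous function that is touched from below at every point by a function with positive definite Hessian is convex. Hence $f\circ\phi_j+C''|u|^2$ and $g\circ\phi_j+C''|u|^2$ are convex and Lipschitz, uniformly in $z$. ∎

### A.4 Two Lemmas on Convex Functions

For probability measures on $B$, put $\|\mu-\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,d(\mu-\nu)|$. The first lemma is a case of the duality in [9], and we include its short proof.

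**Lemma 10.** *Any two finitely supported probability measures $\mu,\nu$ on $B$ have a coupling $(U,V)$ with $\mathbb E\big|\mathbb E[V\mid U]-U\big|\le\|\mu-\nu\|_{\mathcal F}$.*

*Proof.* By the minimax theorem, the least value of the left side is
$$
\max_{|\xi_u|\le1}\ \min_{\gamma}\int\langle\xi_u,u-v\rangle\,d\gamma(u,v),
$$
where $\gamma$ ranges over couplings. Fix the vectors $\xi_u$. By linear programming duality, the minimum equals $\int a\,d\mu-\int b\,d\nu$ for some $a,b$ with $a(u)-b(v)\le\langle\xi_u,u-v\rangle$. The function
$$
f(v)=\max_{u\in\operatorname{supp}\mu}\big(a(u)+\langle\xi_u,v-u\rangle\big)
$$
belongs to $\mathcal F$. It satisfies $f\ge a$ on $\operatorname{supp}\mu$ and $f\le b$ on $\operatorname{supp}\nu$. So the minimum is at most $\int f\,d(\mu-\nu)$. ∎

**Lemma 11.** *For every finitely supported probability measure $\mu$ on $B$ and every $n\ge1$, there is a probability measure $\nu$, supported on at most $n$ atoms of $\mu$, with $\|\mu-\nu\|_{\mathcal F}\le C_dn^{-2/d}$.*

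*Proof.* Let $\mathcal F_0=\{f\in\mathcal F:|f|\le1\}$. It contains the constants $0$ and $1$, and it contains $f-f(0)$ for each $f\in\mathcal F$. Write $\mathcal N(A,A')$ for the least number of translates of $A'$ needed to cover $A$, and $B^N$ for the Euclidean unit ball of $\mathbb R^N$. We use four published results.

- *Bronshtein* [5]. For $t>0$, the class $\mathcal F_0$ is covered by at most $\exp(C_dt^{-d/2})$ balls of radius $t$ in the uniform norm.
- *Artstein-Milman-Szarek* [2]. There are universal $a,b>0$ such that $\mathcal N(B^N,aA^\circ)\le\mathcal N(A,B^N)^b$ for every symmetric convex body $A\subset\mathbb R^N$, where $A^\circ$ is the polar body.
- *Anderson* [1]. The measure of a symmetric convex set under a centered Gaussian is at least that of any of its translates.
- *Rothvoss* [19, Theorem 2 of the arXiv version]. For large $N$, a symmetric convex set in $\mathbb R^N$ of standard Gaussian measure at least $e^{-N/500}$ contains a point of $[-1,1]^N$ with at least $N/9000$ coordinates in $\{-1,1\}$.

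Let $\mu=\sum_{i=1}^Nw_i\delta_{u_i}$ with all $w_i>0$, and let $W=\operatorname{diag}(\sqrt{w_i})$. Set
$$
A=\big\{W\big((f-g)(u_i)\big)_{i\le N}:f,g\in\mathcal F_0\big\}.
$$
This set is compact, convex and symmetric. It has nonempty interior, because every function on the atoms has a smooth extension, a small multiple of which lies in $\mathcal F_0-\mathcal F_0$. Since $\sum w_i=1$, the first two results give
$$
\log\mathcal N(B^N,tA^\circ)\le C_1t^{-d/2}\qquad(t>0),
$$
with $C_1$ depending only on $d$.

For a standard Gaussian vector $G$ we have $\mathbb E|WG|^2=1$, so $\mathbb P(|WG|\le2)\ge3/4$. Cover $2B^N$ by translates of $2tA^\circ$ and apply Anderson's inequality. With $t=(1000C_1/N)^{2/d}$, this gives
$$
\mathbb P(WG\in2tA^\circ)\ge\tfrac34e^{-N/1000}\ge e^{-N/500}
$$
for $N\ge N_0(d)$. Enlarge $N_0$ so that also $2t<1$ and Rothvoss's theorem applies. It yields $\chi\in[-1,1]^N$ with $W\chi\in2tA^\circ$. After a change of sign if needed, at least $N/18000$ coordinates of $\chi$ equal $-1$.

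The positive measure $\mu'=\sum_iw_i(1+\chi_i)\delta_{u_i}$ satisfies $|\int f\,d(\mu'-\mu)|\le2t$ for all $f\in\mathcal F_0$. In particular, its mass is within $2t$ of $1$. Its normalization $\mu''$ therefore satisfies $\|\mu-\mu''\|_{\mathcal F}\le4t$, and it has at most $(1-1/18000)N$ atoms.

If $n\ge N_0$, repeat this step while more than $n$ atoms remain. The support sizes decrease at least geometrically, so the errors sum to at most $C_dn^{-2/d}$. If $n<N_0$, a single atom suffices after enlarging $C_d$. ∎

### A.5 Proof of Lemma 4

Work first in one chart, with normalized measure $\mu$, normalized block weights $w_p$ and defect $J_j$. We have $\|\mu-\sum_pw_p\delta_{u^p}\|_{\mathcal F}\le J_j$. Lemma 10 therefore gives an admissible kernel $K$ whose barycenters $b(u)=\sum_pK(u,p)u^p$ satisfy $\int|b(u)-u|\,d\mu\le J_j$. If some representatives coincide, divide the mass among their labels proportionally.

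For $f\in\mathcal F$, put $Kf(u)=\sum_pK(u,p)f(u^p)$. Jensen's inequality gives $f(u)-Kf(u)\le|u-b(u)|$. Hence
$$
\int|Kf-f|\,d\mu=\int(Kf-f)\,d\mu+2\int(f-Kf)_+\,d\mu\le3J_j .
$$
Being an $L^1$ bound, this estimate passes to differences of convex functions.

Combine the kernels of the charts into one admissible kernel $K$ on $X$, and return to the weights of $X$. For $z\in M$ define
$$
e_z(x)=\sum_pK(x,p)\rho(x^p,z)-\rho(x,z),\qquad \bar e_z(p)=\int\rho(\cdot,z)\,d\mu_{U^p}-\rho(x^p,z).
$$
By the definition of an atlas, $\|e_z\|_{L^1(\mu_X)}\le6LJ$ and $\|\bar e_z\|_{L^1(w)}\le2LJ$ for every $z$. Changing one variable at a time gives
$$
d_X^K(x,x')-d_X(x,x')=\sum_{p'}K(x',p')\,e_{x^{p'}}(x)+e_x(x'),
$$
$$
\bar d_X(p,p')-d_X^m(p,p')=\int\bar e_{x'}(p)\,d\mu_{U^{p'}}(x')+\bar e_{x^p}(p').
$$
Thus $\alpha_X\le12LJ$ and $\beta_X\le4LJ$.

Finally, in a chart,
$$
|u-u^p|^2=|u|^2-|u^p|^2-2\langle u^p,u-u^p\rangle .
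$$
The function $|u|^2/2$ and the $d$ coordinate functions belong to $\mathcal F$. So the mean of $|u-u^p|^2$ is at most $2J_j+2dJ_j$. The charts are $2L$-Lipschitz, which gives $q_X^2\le8(d+1)L^2J$. ∎

### A.6 Proof of Lemma 5

Since always $J\le2$, we may assume $m\ge d+2$. Put $n=\lfloor m/(d+2)\rfloor$. Lemma 11 gives a measure $\nu$ on at most $n$ atoms $z_i$ of $\mu$ with $\|\mu-\nu\|_{\mathcal F}\le\varepsilon:=C_dn^{-2/d}$. Apply Lemma 10 with $\nu$ as the first measure. We obtain a random pair $(I,U)$ with $z_I\sim\nu$, $U\sim\mu$ and
$$
\sum_i\big|\mathbb E[(U-z_i)\mathbf 1_{I=i}]\big|\le\varepsilon. \tag{7}
$$

Consider all joint laws of $(I,U)$ with the same two marginals and the same vectors $\mathbb E[U\mathbf 1_{I=i}]$. They all satisfy (7). They form a polytope defined by nonnegativity and at most $N+(d+1)n$ linear equations. Choose a vertex, which has at most that many nonzero entries. Call an atom of $\mu$ *split* if it occurs with more than one value of $I$. Each of the $N$ atoms occurs at least once, so at most $(d+1)n$ are split.

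(a) Make each split atom a singleton block, and group the other atoms by their value of $I$. This gives at most $(d+2)n\le m$ blocks. Subdivide arbitrarily to obtain exactly $m$.

Let $Z$ be the centroid of the block containing $U$. Conditionally on the block, either $I$ or $U$ is constant, so the two are conditionally independent. Hence $\mathbb E[Z\mid I]=\mathbb E[U\mid I]$. For $f\in\mathcal F$, Jensen's inequality and (7) give
$$
\mathbb Ef(Z)\ge\mathbb Ef\big(\mathbb E[U\mid I]\big)\ge\int f\,d\nu-\varepsilon\ge\int f\,d\mu-2\varepsilon .
$$
With centroids as representatives, each difference in the definition of $J$ is nonnegative. Therefore $J\le2\varepsilon$.

(b) Extend the list $(z_i)$ to $m$ distinct atoms. Define a label $I'$, depending only on $U$, as follows. Give $z_i$ the label $i$. Give every other unsplit atom its value of $I$. Label the remaining atoms arbitrarily. This defines an internal $m$-pointed partition with representatives $z_i$, and
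$$
\mathbb P(I'\ne I)\le\theta:=2m\|\mu\|_\infty .
$$
Replacing $I$ by $I'$ increases the left side of (7) by at most $4\theta$.

For $f\in\mathcal F$, put $s_i=\mathbb E[(f(U)-f(z_i))\mathbf 1_{I'=i}]$. Then $\sum_is_i\le\varepsilon+2\theta$. By Jensen's inequality, $-s_i\le|\mathbb E[(U-z_i)\mathbf 1_{I'=i}]|$. Consequently
$$
\sum_i|s_i|=\sum_is_i+2\sum_i(-s_i)_+\le3\varepsilon+10\theta . \qquad ∎
$$

### A.7 Proof of Theorem 6

If $|X|\le m$, use internal singletons, for which $\kappa_X=q_X=0$. Otherwise choose integers $m_j$ with sum $m$ and
$$
\min(\lfloor m/k\rfloor,|X_j|)\le m_j\le|X_j|.
$$
If $m_j=|X_j|$, use singletons in $X_j$, so that $J_j=0$. In each remaining chart we have $m_j\ge m/(2k)$, and we apply Lemma 5.

Part (a) gives $J\le C_d(k/m)^{2/d}$. Part (b) gives an internal partition, at the additional cost
$$
C_d\sum_j\mu_X(X_j)\,m_j\frac{\|\mu_X\|_\infty}{\mu_X(X_j)}= C_d\,m\|\mu_X\|_\infty\le C_dm^{-2/d}.
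$$
Lemma 4 now gives (2). The other claims follow from Theorem 2 with $\eta=0$ and the inequality $4q_Xq_Y\le2(q_X^2+q_Y^2)$. For the last claim, $\kappa_Y=q_Y=0$. ∎

### A.8 Proof of Proposition 7

The identity map is a $(d,1,1)$-atlas of $B$, and $q_X\le\epsilon$. By Lemma 4 and Theorem 2, it suffices to prove $J\le C_d\Lambda\epsilon^2$.

Extend $f\in\mathcal F$ to a convex $1$-Lipschitz function on $\mathbb R^d$. Let $\omega(z)\ge0$ be the average of $f$ over $B(z,4\epsilon)$, minus $f(z)$. Subtracting a supporting affine function at $z$ gives a convex function $g\ge0$ whose average over that ball is $\omega(z)$. For $x\in B(z,2\epsilon)$, the value $g(x)$ is at most the average of $g$ over $B(x,2\epsilon)$, and hence at most $2^d\omega(z)$.

If $z$ is within $\epsilon$ of a point of $U^p$, then $U^p\subset B(z,2\epsilon)$. Since $x^p$ is the centroid,
$$
0\le\int f\,d\mu_{U^p}-f(x^p)=\int g\,d\mu_{U^p}-g(x^p)\le2^d\omega(z).
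$$
Now draw $x\sim\mu_X$, let $U^p$ be its block, and draw $z$ uniformly from $B(x,\epsilon)$. The density of $z$ is at most $\Lambda/\operatorname{vol}B$. So the sum defining $J$ is at most $C_d\Lambda\int_{2B}\omega$.

The number $2\omega(z)$ is the average over $|v|\le4\epsilon$ of $f(z+v)+f(z-v)-2f(z)\ge0$. The integral of this second difference along a line parallel to $v$ equals $|v|^2$ times the total increase of the slope of $f$ on that line. It is therefore at most $2|v|^2$. Fubini's theorem gives $\int_{2B}\omega\le C_d\epsilon^2$. ∎

### A.9 Proof of Theorem 8

A coupling of $X$ with $Y_t$ is described by a function $g:X\to[0,1]$ of mean $t$, the conditional probability of the point of mass $t$. Lifts correspond to functions that are constant on blocks. By (4), the loss equals a constant minus $4\operatorname{cut}(g)$, where
$$
\operatorname{cut}(g)=\iint d_X(x,x')\,g(x)(1-g(x'))\,d\mu_X\,d\mu_X. \tag{8}
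$$
We construct a measure whose optimal cuts sweep across a small ball in $2^d$ directions as $t$ varies, and then discretize it. Heavy atoms are also used to fix the position of a light cloud in the lower bound of [13].

**Step 1: the measure.** Let $A=\{\pm e_1,\dots,\pm e_d\}$, and let $\mu_0$ give $\pm e_j$ the mass $w_{\pm e_j}=\frac1{2d}\pm2^{-j}\eta$. Let $\nu$ be the uniform probability measure on $\eta B$, and put
$$
\mu=(1-\lambda)\mu_0+\lambda\nu .
$$
We choose $\eta\le1/4$ small, and then $\lambda\le\eta$ small, both depending only on $d$. Until Step 5, cuts are taken with respect to $\mu$.

For $\sigma\in\{-1,1\}^d$, let $A_\sigma=\{\sigma_1e_1,\dots,\sigma_de_d\}$. Consider $[0,1]$-valued functions $g$ that equal $\mathbf 1_{A_\sigma}$ on $A$, and set
$$
\Gamma_g(x)=\int|x-x'|\,(1-2g(x'))\,d\mu(x').
$$
For $a\in A$, the function $|x-a|-1+\langle x,a\rangle$ is $O(\eta)$-Lipschitz on $\eta B$ and vanishes at $0$. When $\eta=\lambda=0$, we have $\Gamma_g=\pm1/d$ on $\pm A_\sigma$. So for small $\eta$, uniformly in $g$ and in $\lambda\le\eta$:

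- $\Gamma_g\ge\frac3{4d}$ on $A_\sigma$, $\ \Gamma_g\le-\frac3{4d}$ on $-A_\sigma$, and $|\Gamma_g|<\frac1{4d}$ on $\eta B$;
- $\Gamma_g-\langle\sigma,\cdot\rangle/d$ is $\frac1{2d}$-Lipschitz on $\eta B$.

By the second property, for $x,x'\in\eta B$,
$$
\Gamma_g(x)-\Gamma_g(x')\ge\frac{|x-x'|}{2d}\qquad\text{whenever }\sigma_j(x_j-x'_j)\ge0\text{ for all }j. \tag{9}
$$
Integrating along lines parallel to $\sigma$ shows that the law of $\Gamma_g$ under $\nu$ has density at most some $\Lambda=\Lambda(d,\eta)$. We require $\lambda\le1/(32\Lambda)$.

**Step 2: a family of cuts.** Let $T=[-\frac1{4d},\frac1{4d}]$. On $\eta B$ we have $|\Gamma_g-\Gamma_{g'}|\le\lambda\|g-g'\|_{L^1(\nu)}$. So for $\tau,\tau'\in T$,
$$
\|\mathbf 1_{\Gamma_g>\tau}-\mathbf 1_{\Gamma_{g'}>\tau'}\|_{L^1(\nu)}\le2\Lambda\big(\lambda\|g-g'\|_{L^1(\nu)}+|\tau-\tau'|\big).
$$
Hence $g\mapsto\mathbf 1_{\Gamma_g>\tau}$ is a contraction, and it preserves the values on $A$. Let $g_{\sigma,\tau}$ be its fixed point, and put $\psi_\tau=\Gamma_{g_{\sigma,\tau}}-\tau$. We take the version with $g_{\sigma,\tau}=\mathbf 1_{\psi_\tau>0}$ everywhere. The same inequality gives $\|g_{\sigma,\tau}-g_{\sigma,\tau'}\|_{L^1(\nu)}\le4\Lambda|\tau-\tau'|$. Thus $\tau\mapsto\psi_\tau(x)$ is $2$-Lipschitz for each $x\in\eta B$.

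Given distinct $x,x'\in\eta B$, choose $\sigma$ as in (9) and put $b=|x-x'|/(2d)$. At the left end of $T$ we have $\psi_\tau(x)\ge\psi_\tau(x')+b>b$. At the right end, $\psi_\tau(x)<0$. So $0<\psi_\tau(x)<b$ for a set of $\tau$ of measure at least $b/2$. For these $\tau$, (9) gives $\psi_\tau(x')<0$. We conclude that
$$
|x-x'|\le4d\sum_\sigma\int_T|g_{\sigma,\tau}(x)-g_{\sigma,\tau}(x')|\,d\tau. \tag{10}
$$

**Step 3: local stability.** Let $g^*=g_{\sigma,\tau}$. Let $g$ be any measurable $[0,1]$-valued function with the same $\mu$-mean, now unrestricted on $A$. We claim that
$$
\operatorname{cut}(g^*)-\operatorname{cut}(g)\ge c_d\|g-g^*\|_{L^1(\nu)}^2. \tag{11}
$$
Put $\Delta=g-g^*$, $\theta=\int_A|\Delta|\,d\mu$ and $u=\int|\Delta|\,d\nu$. Expanding (8) and using $\int\Delta\,d\mu=0$, we get
$$
\operatorname{cut}(g^*)-\operatorname{cut}(g)=\int|\psi_\tau||\Delta|\,d\mu+\iint|x-x'|\Delta(x)\Delta(x')\,d\mu\,d\mu .
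$$
The double integral is at least $-2(\theta+\lambda u)^2$. On $A$ we have $|\psi_\tau|\ge1/(2d)$. On $\eta B$, the density bound gives
$$
\int|\psi_\tau||\Delta|\,d\nu\ge\int_0^\infty(u-2\Lambda s)_+\,ds=\frac{u^2}{4\Lambda}.
$$
Hence the left side of (11) is at least
$$
\frac\theta{2d}-4\theta^2+\frac{\lambda u^2}{4\Lambda}-4\lambda^2u^2 .
$$
If $\theta\le1/(8d)$, this is at least $\lambda u^2/(8\Lambda)$.

**Step 4: global stability.** For $a,a'\in A$,
$$
|a-a'|=\sqrt2-\sqrt2\,\mathbf 1_{a=a'}+(2-\sqrt2)\mathbf 1_{a=-a'}.
$$
So the $\mu_0$-cut of a function $(g_a)_{a\in A}$ of mean $t$ is
$$
\sqrt2\,t(1-t)-\sqrt2\sum_aw_a^2g_a(1-g_a)+(2-\sqrt2)\sum_jw_{e_j}w_{-e_j}\big[g_{e_j}(1-g_{-e_j})+g_{-e_j}(1-g_{e_j})\big].
$$
Each bracket is at most $1$, and all brackets equal $1$ only for the functions $\mathbf 1_{A_{\sigma'}}$. These have distinct means $\frac12+\eta\sum_j2^{-j}\sigma'_j$. Thus $\mathbf 1_{A_\sigma}$ is the unique maximizer of the $\mu_0$-cut among functions with its mean.

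It follows that for some $c_1=c_1(d,\eta)>0$, the left side of (11) is at least $c_1$ whenever $\lambda\le c_1$ and $\theta\ge1/(8d)$. Otherwise, take counterexamples with $\lambda\to0$, and pass to a subsequence on which $\sigma$ is fixed and $g|_A$ converges. The limit would be a second maximizer with the same mean. Fix $\lambda$ satisfying all the requirements above. Since $u\le1$, this completes the proof of (11).

**Step 5: conclusion.** Let $\zeta>0$. For every large $N$, there are a uniform measure $\mu_X$ on $N$ distinct points of $B$ and a coupling $(\xi,x)$ of $\mu_X$ and $\mu$ with $\mathbb E|\xi-x|\le\zeta$. For any $[0,1]$-valued random variable $H$, the $\mu_X$-cut of $\mathbb E[H\mid\xi]$ equals $\mathbb E\,|\xi-\xi'|H(1-H')$, where primes denote an independent copy. It therefore differs from the $\mu$-cut of $\mathbb E[H\mid x]$ by at most $2\zeta$.

Fix a partition of $X$ into at most $m$ blocks, and let $P$ be the label of $\xi$. Suppose that for every $t$ some lift has excess loss at most $4\varepsilon$. For each $\sigma$ and $\tau$, take $t=\int g_{\sigma,\tau}\,d\mu$, and let $G$ be the function of $P$ that describes such a lift. Apply the preceding observation to $H=G$ and to $H=g_{\sigma,\tau}(x)$. It shows that $g=\mathbb E[G\mid x]$ satisfies
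$$
\operatorname{cut}(g_{\sigma,\tau})-\operatorname{cut}(g)\le\varepsilon+4\zeta
$$
with respect to $\mu$.

From now on, condition on $x\in\eta B$, so that $x\sim\nu$. Since $g_{\sigma,\tau}$ takes only the values $0$ and $1$, (11) gives
$$
\mathbb E|G-g_{\sigma,\tau}(x)|=\|g-g_{\sigma,\tau}\|_{L^1(\nu)}\le C_d\sqrt{\varepsilon+\zeta}.
$$
Let $\tilde x$ be a conditionally independent copy of $x$ given $P$. Since $G$ depends only on $P$, the triangle inequality and (10) yield
$$
\mathbb E|x-\tilde x|\le C_d\sqrt{\varepsilon+\zeta}.
$$
On the other hand, $m$ balls of radius $\eta(2m)^{-1/d}$ cover at most half of the mass of $\nu$. Therefore
$$
\mathbb E|x-\tilde x|\ge\mathbb E\big|x-\mathbb E[x\mid P]\big|\ge\tfrac12\eta(2m)^{-1/d}.
$$
Taking $\zeta$ to be a small multiple of $m^{-2/d}$ forces $\varepsilon\ge c_dm^{-2/d}$. ∎

### A.10 Proof of Theorem 9

Choose $n$ with $2m\le2^n<4m$. Let $X=\{0,1\}^n$ have independent coordinates with means $t_j=\frac12-\frac j{10n^2}$. Put $v_j=t_j(1-t_j)\in[0.24,0.25]$. The functions $\xi_j=(x_j-t_j)/\sqrt{v_j}$ are orthonormal and satisfy $\xi_j^2\le3/2$. With $h=2^{-n/d}/7$, define
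$$
d_X(x,x')=h\Big(5-\frac1n\sum_j\xi_j(x)\xi_j(x')\Big)\qquad(x\ne x').
$$
These distances lie in $[3.5h,6.5h]$, so $d_X$ is a metric. One ball of radius $s\ge2^{-n/d}$ covers $X$, and for smaller $s$ we have $|X|\le s^{-d}$. So the covering condition holds.

Let $g:X\to[0,1]$ have mean $t_j$. The formula defining $d_X$ is positive on the diagonal, where the true distance is zero. Hence (8) gives
$$
\operatorname{cut}(g)\le5hv_j+\frac hn\sum_i\langle g,\xi_i\rangle^2,
$$
with equality when $g$ takes only the values $0$ and $1$. Let $\ell=t_j+\sum_ic_i(x_i-t_i)$ be the orthogonal projection of $g$ onto the affine functions. Comparing with the coordinate function $x_j$, we obtain
$$
\operatorname{cut}(x_j)-\operatorname{cut}(g)\ge\frac hn\,\varepsilon,\qquad\varepsilon:=v_j-\sum_i\langle g,\xi_i\rangle^2=\int g(1-g)\,d\mu_X+\|g-\ell\|_2^2. \tag{12}
$$

Let $b=\mathbf 1_{g>1/2}$. We claim that
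$$
\varepsilon<\frac1{900n^5}\quad\Longrightarrow\quad\mu_X(b\ne x_j)\le\frac1{100n^4}.
$$
This is a weak, elementary form of the Friedgut-Kalai-Naor theorem [8], which we prove directly.

Since $(b-g)^2\le g(1-g)$, we have $\|b-\ell\|_2\le\sqrt{2\varepsilon}$. The difference operator $\partial_i$ in the $i$th coordinate satisfies $v_i\|\partial_if\|_2^2\le\|f\|_2^2$. Now $\partial_ib$ is integer valued and $\partial_i\ell=c_i$, so each $c_i$ is within $3\sqrt\varepsilon$ of an integer $k_i$. Put $\ell'=t_j+\sum_ik_i(x_i-t_i)$. Then
$$
\|b-\ell'\|_2\le\sqrt{2\varepsilon}+\tfrac32\sqrt{n\varepsilon}\le3\sqrt{n\varepsilon}<\frac1{10n^2}.
$$
The standard deviation of $\ell'$ is therefore at most $0.6$, which forces $\sum_ik_i^2\le1$. Modulo integers, $\ell'-b$ equals the constant $t_j-\sum_ik_it_i$. This constant must thus be at distance less than $1/(10n^2)$ from an integer. Among the candidates $t_j$, $t_j+t_i$ and $t_j-t_i$, only $t_j-t_j$ qualifies. Hence $\ell'=x_j$, and the claim follows.

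Now fix a partition into at most $m$ blocks. Suppose that for every $j$, some block-constant $g$ of mean $t_j$ has $\varepsilon<1/(900n^5)$. The corresponding functions $b$ then recover all coordinates of $x$ from its block, with probability at least $0.99$. But at most $m$ points can be recovered in this way, and each has mass at most $2^{-n}(1+\frac1{5n})^n$. Their total mass is at most $e^{1/5}/2<0.62$, a contradiction.

So for some $j$, every block-constant $g$ of mean $t_j$ has $\varepsilon\ge1/(900n^5)$. By (12), every lift for $Y_{t_j}$ has excess loss at least
$$
\frac{4h}{900n^6}\ge c_d\frac{m^{-1/d}}{(\log m)^6}. \qquad ∎
$$
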